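# SHARP SPEED LIMITS FOR BAYESIAN FADS ON FIXED DATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bayesian updating on i.i.d. data can be erratic, with the posterior returning again and again to near certainty about different distributions. Stinchcombe reads such episodes as fads. We determine how closely they can follow one another when their dates are fixed in advance.

Fix a true distribution $\theta$, not a point mass, on a standard Borel space. A sequence of dates is feasible if, for some prior on densities, the posterior at those dates concentrates alternately on two distinct distributions equivalent to $\theta$. Concentration is in probability and in total variation. We give a necessary and sufficient condition for feasibility for every such $\theta$.

A feasible sequence has $o(T^\kappa)$ dates up to time $T$. The exponent $\kappa$ is $1/4$, $1/2$, $3/4$ or $1$ according as $\theta$ is finitely supported, purely atomic with infinitely many atoms, partly atomic, or non-atomic. Each bound is best possible.

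## 1. Introduction

A posterior distribution need not settle down. On the integers, Freedman (1965) showed that for a Baire large set of pairs of a prior and a truth, the posterior almost surely puts nearly all of its mass on each non-empty open set infinitely often. Stinchcombe (2002, §3) studies this behavior on locally compact spaces. He calls such priors erratic, and suggests that agents who share one will display fads for entirely rational reasons.

Being erratic is a statement about a limit superior. It gives no dates, and it reads the same on $\mathbb N$ as on $\mathbb R^k$. This paper asks how far it can be strengthened. "Can fads arrive on dates announced in advance, even among agents who see independent samples?" "How many such fads can there be by time $T$?"

Suppose that the posterior is to alternate, on dates $t_1<t_2<\cdots$, between near certainty about two distinct distributions equivalent to the truth. Write

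$$L_n=t_{n+1}-t_n,\qquad g_n=\sqrt{t_{n+1}}-\sqrt{t_n}.$$

Some prior achieves this, for some pair of distributions, exactly under the following conditions.

1. For observations with finitely many values, at least two, $\sum_n 1/g_n<\infty$.
2. For discrete observations with infinitely many values, $g_n\to\infty$.
3. For observations with both an atomic and a non-atomic part, such as censored data, the sum of $1/L_n$ over the dates in $[t,t+\sqrt t\,]$ tends to $0$.
4. For non-atomic observations, $L_n\to\infty$.

For the dates $t_n=\lfloor n^p\rfloor$, these conditions read $p>4$, $p>2$, $p>4/3$ and $p>1$.

The earlier results closest to these are Freedman's and Stinchcombe's. Berk (1966) and Diaconis and Freedman (1986) give posteriors that oscillate between two false values, at random times. Fudenberg, Lanzani and Strack (2023) give rates of concentration on the set of best fitting distributions, whereas the first condition above limits movement within that set. Hart and Rinott (2022) show that the expected posterior probability of a false hypothesis can fall and then rise, even for coin tosses. Leike and Hutter (2014) study oscillations of martingales, which covers beliefs under the agent's own law. We know of no earlier characterization of the feasible dates in any of the four cases.

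Section 2 gives the definitions, Section 3 the classification, and Section 4 the devices used to attain the limits. All proofs are in the last section.

## 2. Calendars and Fads

2.a. **Priors and posteriors.** Throughout, $\theta$ is a probability on a standard Borel space $X$ and is not a point mass. The observations $Y_1,Y_2,\ldots$ are i.i.d. with law $\theta$. Densities are taken with respect to $\theta$, and $\|f\|=\int|f|\,d\theta$. This covers any reference measure under which $\theta$ has a strictly positive density, because dividing by that density changes neither posteriors nor distances.

For a probability $\mu$ on a jointly measurable family of densities, put

$$\ell_f(t)=\prod_{i\le t}f(Y_i),\qquad m_\mu(t)=\int\ell_f(t)\,d\mu(f).$$

We call $\mu$ a **prior** if $m_\mu(t)>0$ almost surely for every $t$. Its posterior is $d\mu_t(f)=\ell_f(t)\,d\mu(f)/m_\mu(t)$.

2.b. **Feasible calendars.** A **calendar** is a strictly increasing sequence of positive integers $t_n$. Its counting function is $F(T)=\#\{n:t_n\le T\}$.

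**Definition 2.1.** *A calendar is* **feasible** *if there are a prior $\mu$ and two distinct, strictly positive densities $q^0,q^1$ such that*

$$\int\|f-q_n\|\,d\mu_{t_n}(f)\to0\quad\text{in probability},\tag{1}$$

*where $q_n=q^0$ for even $n$ and $q_n=q^1$ for odd $n$.*

2.c. **Interpretational issues.** Consider a large population with a common prior, in which each agent sees an independent sample. Then (1) says that at date $t_n$ nearly everyone is nearly certain of $q_n$. This asks more than that each agent keep changing her mind. With a fair coin and equal prior mass on the biases $1/4$ and $3/4$, every agent switches infinitely often, but the population remains evenly divided.

We make no use of Stinchcombe's Theorem 3.1, which asserts that erratic priors are prevalent. That assertion cannot hold when $\theta$ has a strictly positive continuous density. Priors outside $S=\{\mu:\mu(\{\theta\})=0\}$ are consistent at $\theta$ (Doob 1949). The set $S$ is finitely shy, because each of its translates meets a segment from a point of $S$ to $\delta_\theta$ at most once.

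## 3. The Four Speed Limits

3.a. **The classification.** Call $\theta$ **finite** or **countable** if it is purely atomic with finitely or infinitely many atoms respectively. Call it **mixed** if its atoms have total mass strictly between $0$ and $1$.

**Theorem 3.1.** *A calendar is feasible if and only if*

(a) *$\sum_n1/g_n<\infty$, when $\theta$ is finite;*

(b) *$g_n\to\infty$, when $\theta$ is countable;*

(c) *$\sum_{n:\,t\le t_n\le t+\sqrt t}1/L_n\to0$ as $t\to\infty$, when $\theta$ is mixed;*

(d) *$L_n\to\infty$, when $\theta$ is non-atomic.*

Let $\kappa$ be $1/4$, $1/2$, $3/4$ and $1$ in these four cases.

**Corollary 3.1.**

1. *Every feasible calendar has $F(T)=o(T^\kappa)$.*
2. *For any $r_T\to0$, some feasible calendar has $F(T)\ge r_TT^\kappa$ for infinitely many $T$.*
3. *For $p\ge1$, the calendar $\lfloor n^p\rfloor$ is feasible if and only if $p>1/\kappa$. When it is feasible, the convergence in (1) can be made almost sure.*

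3.b. **Where the limits come from.** For finite $\theta$, the log odds between the two targets consist of a deterministic term and noise of order $\sqrt t$. The deterministic term is a difference of convex functions with bounded slopes, so its slope has finite total variation. Each fad must overcome the noise, and this uses at least $1/g_n$ of that variation.

The other three limits come from two lemmas.

**Lemma 3.1.** *Every feasible calendar has $L_n\to\infty$.*

**Lemma 3.2.** *Let $\mu,q^0,q^1$ be as in Definition 2.1, let $j$ be an atom of $\theta$, and fix $R>0$. As $a\to\infty$, uniformly over $b>a$ with $t_b\le t_a+R\sqrt{t_a}$,*

$$\frac{\|q^0-q^1\|^2}{16}\sum_{n=a}^{b-1}\frac1{L_n}\le\log\frac{q_b(j)}{q_a(j)}+o(1).$$

The idea of Lemma 3.2 is that an unordered sample remains plausible after $\sqrt t$ copies of $j$ are added to it. The posterior must therefore keep to the calendar while it is fed nothing but $j$. Any movement it makes on such data raises its estimate of the probability of $j$.

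## 4. Priors that Attain the Limits

4.a. **Stages.** A **stage** is a countably supported probability $\nu$ on bounded densities such that, almost surely, $m_\nu(t)=0$ for some $t$. It is **alive** at $t$ if $m_\nu(t)>0$. The next lemma is a form of the device of Freedman (1963), who put rapidly decreasing weights on hypotheses that the data eventually refute.

**Lemma 4.1.** *Let $\nu_1,\nu_2,\ldots$ be stages such that, almost surely, some stage is alive at each $t$. Let $B_t$ be the index of the first one alive. Then $B_t\to\infty$ almost surely. There is a prior $\sum_bw_b\nu_b$ under which the posterior weight of stage $B_t$ tends to $1$ almost surely.*

4.b. **Timers and flat likelihoods.** Let $\xi_1,\xi_2,\ldots$ be i.i.d. draws from a non-atomic probability $Q$. A **timer** is a finite family of sets. It is **running** after $m$ draws if one of its sets contains all of $\xi_1,\ldots,\xi_m$.

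**Lemma 4.2.** *Let $\tau_1<\tau_2<\cdots$ be positive integers with $\tau_{b+1}-\tau_b\to\infty$. There are numbers $\eta_b\in(0,1)$ tending to $0$ and integers $J_b$ with the following property. Suppose timer $b$ consists of independent sets $C_{b,1},\ldots,C_{b,J_b}$, each of $Q$-probability $1-\eta_b$. Then, with probability tending to $1$, timer $b$ is the first one running after $\tau_b$ draws.*

Mixtures of densities that vanish on many different sets appear in the counterexample of Barron, Schervish and Wasserman (1999). Here they make a stage die on schedule. They can also remove the $\sqrt m$ fluctuations from a log likelihood.

**Lemma 4.3.** *Let $f$ be a simple $Q$-density with values in $[1/2,3/2]$, and let $\rho\in[1/4,1/2]$ and $\delta\in(0,1/2]$. There are $Q$-densities $h_1,h_2,\ldots$, all at most $36^\delta f$, such that for every $m\ge0$ the random variable*

$$\Xi=\rho^{-m}\sum_{i\ge1}i^{-1/\delta}\prod_{l\le m}h_i(\xi_l)$$

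*satisfies $P(|\log\Xi|>x)\le4e^{-\delta x}$ for all $x>0$.*

The bound does not depend on $m$. The sum is a discrete version of the series for a positive stable law (LePage, Woodroofe and Zinn 1981).

4.c. **Erratic and full support priors.** Recall that $\mu$ is erratic if $\limsup_t\mu_t(G)=1$ almost surely for every non-empty weak\* open set $G$ of distributions.

**Theorem 4.1.**

1. *Let $\theta$ be countable or non-atomic, and let the calendar be feasible. For any sequence of densities $q_n$, some prior satisfies (1) along every subsequence on which $q_n$ is constant. If $X$ is a complete separable metric space and $\theta$ has full support, a suitable sequence $q_n$ makes this prior erratic.*
2. *Let $X$ be a non-compact, locally compact, separable metric space, and let $\theta$ have full support. The priors in Theorem 3.1, Corollary 3.1 and part 1 can be chosen to have full support and to put mass $1$ on strictly positive continuous densities.*

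4.d. **Interpretational issues.** Part 2 shows that, on such spaces, fast fads do not require a prior that rules anything out. On a finite space, full support priors are consistent, so the examples in case (a) necessarily lack full support. In every case the constructed prior depends on $\theta$ and on the calendar, while the limits hold for all priors.

## 5. Concluding Remarks

Qualitatively, erratic updating looks the same on $\mathbb N$ and on $\mathbb R$. Once dates are attached, the atoms of the true distribution determine what is possible. A single atom of any positive mass lowers the exponent of a continuous distribution from $1$ to $3/4$. Removing the continuous part and leaving infinitely many atoms lowers it to $1/2$, and leaving finitely many lowers it to $1/4$.

The exact criteria concern convergence in probability. Corollary 3.1 shows that almost sure convergence has the same exponents, but the exact almost sure criteria are not determined here.

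## 6. References

Barron, A., M. J. Schervish, and L. Wasserman (1999). "The Consistency of Posterior Distributions in Nonparametric Problems," *Annals of Statistics* **27**, 536-561.

Berk, R. H. (1966). "Limiting Behavior of Posterior Distributions when the Model is Incorrect," *Annals of Mathematical Statistics* **37**, 51-58.

Diaconis, P. and D. Freedman (1986). "On Inconsistent Bayes Estimates of Location," *Annals of Statistics* **14**, 68-87.

Doob, J. L. (1949). "Application of the Theory of Martingales," in *Le Calcul des Probabilités et ses Applications*, CNRS, Paris, 23-27.

Freedman, D. (1963). "On the Asymptotic Behavior of Bayes' Estimates in the Discrete Case," *Annals of Mathematical Statistics* **34**, 1386-1403.

Freedman, D. (1965). "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *Annals of Mathematical Statistics* **36**, 454-456.

Fudenberg, D., G. Lanzani, and P. Strack (2023). "Pathwise Concentration Bounds for Bayesian Beliefs," *Theoretical Economics* **18**, 1585-1622.

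Hart, S. and Y. Rinott (2022). "Posterior Probabilities: Nonmonotonicity, Asymptotic Rates, Log-Concavity, and Turán's Inequality," arXiv:2209.11728.

Leike, J. and M. Hutter (2014). "Indefinitely Oscillating Martingales," arXiv:1408.3169.

LePage, R., M. Woodroofe, and J. Zinn (1981). "Convergence to a Stable Distribution via Order Statistics," *Annals of Probability* **9**, 624-632.

Stinchcombe, M. B. (2002). "Some Genericity Analyses in Nonparametric Statistics," working paper, University of Texas at Austin.

## 7. Proofs

**Proof of Lemma 3.1:** If the claim fails, there is a subsequence along which $L_n=s$, $q_n=q$ and $q_{n+1}=q'$ are all constant. Let $G=\{f:\|f-q'\|<\|q-q'\|/2\}$. By (1), $E\mu_{t_n}(G)\to0$.

For $y\in X^s$, let $R_n(y)$ be the posterior probability of $G$ after $(Y_1,\ldots,Y_{t_n},y)$, and let $p_n=\int f^{\otimes s}\,d\mu_{t_n}(f)$. Bayes' rule gives $\mu_{t_n}(G)=\int R_np_n\,d\theta^s$. Also,

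$$E\int|p_n-q^{\otimes s}|\,d\theta^s\le s\,E\int\|f-q\|\,d\mu_{t_n}(f)\to0.$$

By (1) at date $t_{n+1}$, $R_n\to1$ in $\theta^\infty\times\theta^s$-probability. Dominated convergence gives $E\int R_nq^{\otimes s}\,d\theta^s\to1$. Hence $E\mu_{t_n}(G)\to1$, a contradiction. ∎

**Proof of Lemma 3.2:** Let $\alpha=\theta(\{j\})\in(0,1)$, and draw $\xi_1,\xi_2,\ldots$ independently from $\theta(\cdot\mid X\setminus\{j\})$. Independently of these, draw $M$ uniformly from the integers in $[(1-\alpha)t_a,(1-\alpha)t_a+\sqrt{t_a}\,]$. For large $a$ we have $M\le t_a$. For integers $u\in[t_a,t_b]$, let $\pi_u$ be the posterior after $\xi_1,\ldots,\xi_M$ and $u-M$ copies of $j$. Put $\bar f_u=\int f\,d\pi_u(f)$.

If $M$ were binomial with parameters $(u,1-\alpha)$, then $\pi_u$ would have the law of $\mu_u$. By the de Moivre-Laplace local limit theorem, the actual law of $M$ is at most a constant $C(R,\alpha)$ times this binomial law. Therefore $\pi_u$ is almost surely defined, $\bar f_u(j)>0$ almost surely, and

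$$\max_{a\le n\le b}E\|\bar f_{t_n}-q_n\|\to0.\tag{2}$$

For $u<v$, the density $d\pi_v/d\pi_u$ is proportional to $f(j)^{v-u}$. Pinsker's inequality, followed by Jensen's inequality in each term, gives

$$\tfrac12\|\bar f_v-\bar f_u\|^2\le(v-u)\int\log f(j)\,d\pi_v-\log\int f(j)^{v-u}\,d\pi_u\le(v-u)\log\frac{\bar f_v(j)}{\bar f_u(j)}.$$

Summing over consecutive dates,

$$\sum_{n=a}^{b-1}\frac{\|\bar f_{t_{n+1}}-\bar f_{t_n}\|^2}{L_n}\le2\log\frac{\bar f_{t_b}(j)}{\bar f_{t_a}(j)}.\tag{3}$$

Fix $\epsilon>0$, put $c=\log(q_b(j)/q_a(j))+\epsilon$, and let $\mathcal E$ be the event that the right side of (3) is at most $2c$. By (2), $P(\mathcal E)\to1$, so $c\ge0$ for large $a$. Again by (2), for large $a$ and each $n$ in the sum, the event

$$\mathcal E\cap\{\|\bar f_{t_{n+1}}-\bar f_{t_n}\|\ge\|q^0-q^1\|/2\}$$

has probability at least $1/2$. Integrating (3) over $\mathcal E$ gives $\frac18\|q^0-q^1\|^2\sum_{n=a}^{b-1}1/L_n\le2c$. ∎

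**Proof of Theorem 3.1, necessity:** Case (d) is Lemma 3.1.

*Case (c).* Let $t_a$ be the first date in $[t,t+\sqrt t\,]$, and let $t_b$ be the last one there with $b-a$ even. Then $q_a=q_b$, so Lemma 3.2 gives $\sum_{n=a}^{b-1}1/L_n\to0$. At most two terms remain, and they tend to $0$ by Lemma 3.1.

*Case (b).* If $g_n\not\to\infty$, there is an $R$ with $L_n\le R\sqrt{t_n}$ for infinitely many $n$ of one parity. As $\theta$ is purely atomic, some atom $j$ has $q_{n+1}(j)<q_n(j)$ for these $n$. With $(a,b)=(n,n+1)$, the right side in Lemma 3.2 is eventually negative, a contradiction.

*Case (a).* Label the atoms $1,\ldots,k$, and regard $\theta$ and $\log f$ as vectors in $\mathbb R^k$. Let $Z_t$ be the vector of counts minus $t\theta$. It lies in $V=\{z:\sum_jz_j=0\}$, and $Z_t/\sqrt t$ converges to a Gaussian law with support $V$. For strictly positive $f$,

$$\log\ell_f(t)=-tD(f)+Z_t\cdot\log f,\qquad D(f):=-\theta\cdot\log f.\tag{4}$$

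The vector $v=\log q^1-\log q^0$ is not constant, so its projection on $V$ has length $4\delta>0$. The sets $G_i=\{f:|\log f-\log q^i|\le\delta\}$ are disjoint neighborhoods of the $q^i$. By (1), they have positive prior mass. The functions

$$H_i(t)=\log\int_{G_i}e^{-tD(f)}\,d\mu(f)$$

are convex, and they are Lipschitz because $D$ is bounded on $G_i$. With $H=H_1-H_0$, equation (4) gives

$$\Big|\log\frac{\mu_t(G_1)}{\mu_t(G_0)}-H(t)-v\cdot Z_t\Big|\le2\delta|Z_t|.$$

The two open sets $\{z\in V:\pm v\cdot z>1+2\delta|z|\}$ are non-empty. For large $t$, each therefore contains $Z_t/\sqrt t$ with probability bounded away from $0$. For odd $n$, the log odds at $t_n$ are positive with probability tending to $1$. For large odd $n$, this event thus meets $\{-v\cdot Z_{t_n}>\sqrt{t_n}+2\delta|Z_{t_n}|\}$, which forces $H(t_n)>\sqrt{t_n}$. In the same way, $H(t_n)<-\sqrt{t_n}$ for large even $n$.

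The slopes $s_n=(H(t_{n+1})-H(t_n))/L_n$ therefore eventually alternate in sign, and

$$|s_{n+1}-s_n|\ge|s_n|\ge\frac{\sqrt{t_n}+\sqrt{t_{n+1}}}{L_n}=\frac1{g_n}.$$

But $s_n$ is the difference of two bounded monotone sequences, so $\sum_n|s_{n+1}-s_n|<\infty$. ∎

**Proof of Lemma 4.1:** Every stage dies, so $B_t\to\infty$. The random variable

$$V_b=\max\{m_{\nu_b}(t)/m_{\nu_a}(t):a<b,\ t\ge0,\ m_{\nu_a}(t)>0\}$$

is almost surely a maximum of finitely many finite numbers. Choose $0<w_b\le2^{-b}$ recursively so that $P(w_bV_b>2^{-b}\min_{a<b}w_a)\le2^{-b}$, and normalize. By Borel-Cantelli, almost surely, for all large $b$, stage $b$ has at all times at most $2^{-b}$ times the posterior weight of any earlier living stage. For large $t$, the stages after $B_t$ thus have total weight at most $2^{-B_t}$. The stages before $B_t$ have weight $0$. ∎

**Proof of Lemma 4.2:** Let $d_b=\inf_{i\ge b}(\tau_{i+1}-\tau_i)$, so that $1\le d_b\to\infty$. Set

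$$s_b=d_b^{-1/2},\qquad1-\eta_b=e^{-s_b},\qquad J_b=\lceil e^{s_b(\tau_b+d_b/2)}\rceil.$$

Timer $b$ has stopped after $\tau_b$ draws with probability $(1-e^{-s_b\tau_b})^{J_b}$. Timer $a<b$ is then running with probability at most $J_ae^{-s_a\tau_b}$. Since $\tau_b-\tau_a\ge(b-a)d_a$, the probability of failure is at most

$$\exp\big(-e^{\sqrt{d_b}/2}\big)+2\sum_{r=1}^{b-1}\exp\big(-r\sqrt{d_{b-r}}/2\big).\tag{5}$$

This tends to $0$ by dominated convergence. ∎

**Proof of Lemma 4.3:** Define $c$ by $c^{1-\delta}\rho^\delta\int f^{1-\delta}\,dQ=1$. The integral lies in $[(2/3)^\delta,1]$, so $1\le c\le36^\delta$. Since $Q$ is non-atomic and $f$ is simple, there are i.i.d. uniform variables $U_i$ on the sample space, independent of $f$. Put

$$A_i=\{U_i\le(\rho/(cf))^\delta\},\qquad h_i=cf1_{A_i}.$$

As $\rho\le cf$, the definition of $c$ makes each $h_i$ a density.

Condition on $f(\xi_1),\ldots,f(\xi_m)$. The indicators $\chi_i$ of the events $\{\xi_1,\ldots,\xi_m\in A_i\}$ are then i.i.d. with mean $\pi=\prod_l(\rho/(cf(\xi_l)))^\delta$, and

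$$\Xi=\sum_i\chi_i(\pi i)^{-1/\delta}.$$

Let $y=e^{-\delta x}$. The first index $i^*$ with $\chi_{i^*}=1$ has mean $1/\pi$, so $P(\Xi<e^{-x})\le P(\pi i^*>1/y)\le y$.

For the upper tail, the probability that $i^*\le y/\pi$ is at most $y$. Otherwise, since $1/\delta\ge2$,

$$e^{-x}\Xi\le\sum_{i>y/\pi}\chi_i\Big(\frac y{\pi i}\Big)^2.$$

Because $\sum_{i>a}i^{-2}\le2/a$ for all $a>0$, the right side has mean at most $2y$. Markov's inequality now gives $P(\Xi>e^x)\le3y$. ∎

**Proof of Theorem 3.1, sufficiency:** In cases (b) and (d) we allow an arbitrary sequence of densities $q_n$, and prove (1) along subsequences on which it is constant.

*Case (a).* Along every ray of densities starting from the constant $1$, the function $D$ increases continuously from $0$ to $\infty$. Choose $q^0,q^1$ on different rays with $D(q^i)=1$. Choose $1\le W_n\to\infty$ so that $\delta_n=W_n/g_n$ is summable. Let $h_n$ be the point on the ray through $q_n$ with $D(h_n)=1+\sum_{m\ge n}\delta_m$. Then $\|h_n-q_n\|\to0$, and $C=\sup_n|\log h_{n+1}-\log h_n|$ is finite.

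Let $c_n=\sqrt{t_nt_{n+1}}$. Give $h_n$ prior weight $w_n$, where $w_{n+1}/w_n=e^{-\delta_nc_n}$. These weights are summable because $\delta_nc_n\ge1$. By (4), the log posterior odds of $h_{m+1}$ against $h_m$ at time $t$ are

$$\delta_m(t-c_m)+Z_t\cdot(\log h_{m+1}-\log h_m).$$

At $t=t_n$, the first term is positive for $m<n$ and negative for $m\ge n$. Write its absolute value as $A_{n,m}\sqrt{t_n}$. Then

$$A_{n,m}\ge W_m\quad(m\ge n),\qquad A_{n,m}\ge W_m\frac{\sqrt{t_n}-\sqrt{t_m}}{g_m}\quad(m<n).\tag{6}$$

So $A_{n,m}\ge W_m$ always, and $A_{n,m}\to\infty$ for each fixed $m$. Hence $A_n=\inf_mA_{n,m}\to\infty$. With probability tending to $1$, $C|Z_{t_n}|\le A_n\sqrt{t_n}/2$. On this event, each step away from the index $n$ multiplies the posterior weight by at most $e^{-A_n/2}$. This proves (1).

*Case (b).* Label the atoms by $\mathbb N$, and in this case write distributions as probability vectors. The posterior will read the date from the count of a single rare value.

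Let $N_k(t)$ count the occurrences of $k$ up to time $t$. Let $n(u)$ be an index minimizing $|\sqrt{t_n}-\sqrt u|$. Since $|\sqrt u-\sqrt t|\le|u-t|/\sqrt t$, Hoeffding's inequality gives

$$e_{k,n}:=P\big(n(N_k(t_n)/\theta_k)\ne n\big)\le2\exp\big(-\theta_k^2\min(g_{n-1},g_n)^2/2\big).\tag{7}$$

Choose positive integers $K_n\to\infty$ with $\sum_{k\le K_n}e_{k,n}\to0$. Choose increasing integers $\beta_n\ge2$ with $P(\max_{i\le t_n}Y_i>\beta_n)\le2^{-n}$. For $b\ge2$, put

$$k_b=\min\big(b-1,\ \min\{K_n:\beta_n\ge b\}\big),$$

so that $k_b\to\infty$. Choose $T_b$ with $\theta(\{1,\ldots,b\})^{T_b}\le2^{-b}$.

To build stage $b$, write $k=k_b$. For $0\le i\le T_b$, take a distribution $r_i$ with support exactly $\{1,\ldots,b\}\setminus\{k\}$, whose coordinates below $k$ are within $1/b$ of those of $q_{n(i/\theta_k)}$. For a parameter $A\ge b$, let

$$h_i=(1-\epsilon_i)r_i+\epsilon_i1_{\{k\}},\qquad\epsilon_i=e^{-A(T_b+1-i)}.$$

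Give $h_i$ weight proportional to $e^{-Ai^2/2}$.

Consider a history of length at most $T_b$, with values in $\{1,\ldots,b\}$, in which $k$ occurs $N$ times. Within the stage, the posterior weight of $h_i$ is proportional to $e^{-A(i-N)^2/2}P_i$, where $P_i$ is the likelihood of the other observations. The numbers $P_i$ lie in $[c,1]$ for a $c>0$ that depends neither on $A$ nor on the history. Fix $A$ so large that $h_N$ always has weight at least $1-1/b$.

Apply Lemma 4.1. Here $B_t=\max(2,Y_1,\ldots,Y_t)$. By Borel-Cantelli, almost surely $t\le T_{B_t}$ for all large $t$. With probability tending to $1$, the index $B=B_{t_n}$ satisfies $B\le\beta_n$, hence $k_B\le K_n$, and $n(N_{k_B}(t_n)/\theta_{k_B})=n$. The posterior then concentrates on a distribution whose coordinates below $k_B$ are within $2/B$ of those of $q_n$. Scheffé's lemma completes this case.

*Case (d).* Take strictly positive simple densities $f_n$ with $\|f_n-q_n\|\to0$. Apply Lemma 4.2 with $Q=\theta$ and $\tau_n=t_n$, choosing the sets of timer $n$ independent of $f_n$. Let stage $n$ be uniform on the densities

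$$f_n1_{C_{n,l}}/(1-\eta_n),\qquad l\le J_n.$$

Each is at distance $2\eta_n$ from $f_n$. The stage is alive exactly while its timer runs. Every timer stops almost surely, and by Lemma 4.2 some timer is almost surely running at each time. So Lemma 4.1 applies. Since $P(B_{t_n}=n)\to1$, (1) follows.

*Case (c).* Let $X_a$ be the set of atoms and $X_c$ its complement. Put $\alpha=\theta(X_a)$ and $Q=\theta(\cdot\mid X_c)$. Take distinct simple $Q$-densities $f^0,f^1$ with values in $[1/2,3/2]$. Let $q^i$ equal $1$ on $X_a$ and $f^i$ on $X_c$. Each stage will handle the dates in a period slightly longer than $\sqrt t$, after which a timer removes it.

1. *The periods.* By (c), the sum of $1/L_n$ over $\{n:u\le\sqrt{t_n}\le u+R\}$ tends to $0$ as $u\to\infty$, for each fixed $R$. We can therefore choose an increasing sequence $u_b$, with $u_{b+1}-u_b\to\infty$ slowly enough that
   $$\sigma_b:=\sum_{n\in I_b}\frac1{L_n}\to0,\qquad I_b:=\{n:u_{b-2}\le\sqrt{t_n}<u_{b+2}\}.$$
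   Choose $W_b\to\infty$ with $W_b\sigma_b\to0$. Apply Lemma 4.2 to $Q$ with $\tau_b=\lceil(1-\alpha)u_b^2\rceil$. We use only sufficiently large $b$.

2. *The stages.* Fix $b$, and write $W=W_b$ and $\delta=W^{-1/2}$. For $n\in I_b$, put
   $$s_n=W\sum_{m\in I_b,\,m\ge n}\frac1{L_m},\qquad z_n=\frac{1-\alpha e^{-s_n}}{1-\alpha},\qquad\rho_n=\frac{e^{-s_n}}{2z_n}.$$
   As $b\to\infty$, $s_n\to0$ and $z_n\to1$ uniformly, so $\rho_n\in[1/4,1/2]$ for large $b$. Let $h_{n,i}$ be the densities given by Lemma 4.3 for $q_n|_{X_c}$, $\rho_n$ and $\delta$. Build the timer from further independent uniform variables, so that it is independent of all the $h_{n,i}$.

   Family $n$ of stage $b$ consists of the densities
   $$e^{-s_n}1_{X_a}+z_nh_{n,i}\frac{1_{C_{b,l}}}{1-\eta_b}1_{X_c},\qquad i\ge1,\ l\le J_b.$$
   Give them weights proportional to $v_ni^{-1/\delta}$, where
   $$v_{n+1}/v_n=\exp\big(-W(t_n+t_{n+1})/(2L_n)\big).$$
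   Each integrates to $1$ and is at most $36^\delta z_n(1-\eta_b)^{-1}q_n$. Its distance from $q_n$ therefore tends to $0$ uniformly as $b\to\infty$. If $I_b$ is empty, use instead the densities $1_{X_a}+1_{C_{b,l}}/(1-\eta_b)$ with equal weights.

3. *Updating within a stage.* Let $M$ be the number of observations in $X_c$ up to time $t$. Given $M$, these observations are i.i.d. with law $Q$. Apart from a common factor, which is positive exactly while the timer runs, family $n$ has weighted likelihood
   $$v_ne^{-s_n(t-M)}(z_n\rho_n)^M\,\Xi_n=2^{-M}v_ne^{-s_nt}\,\Xi_n,$$
   where $\Xi_n$ obeys the bound of Lemma 4.3. Moreover,
   $$\frac{v_{m+1}e^{-s_{m+1}t}}{v_me^{-s_mt}}=\exp\Big(\frac W{L_m}\Big(t-\frac{t_m+t_{m+1}}2\Big)\Big).$$
   At $t=t_n$, this ratio is at least $e^{W/2}$ for $m<n$ and at most $e^{-W/2}$ for $m\ge n$. Outside an event of probability at most $12\sum_{r\ge1}e^{-r\sqrt W/8}$,
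   $$|\log\Xi_m|\le W\max(1,|m-n|)/8\quad\text{for all }m\in I_b.$$
   If the stage is alive, the posterior odds of family $m\ne n$ against family $n$ are then at most $e^{-W|m-n|/4}$.

4. *The first living stage.* A stage is almost surely alive exactly while its timer runs, so Lemma 4.1 applies as in case (d). Suppose $u_b\le\sqrt{t_n}<u_{b+1}$. At time $t_n$, the count $M$ is binomial with mean $(1-\alpha)t_n$. This mean lies inside $[\tau_{b-1},\tau_{b+2}]$, at distance at least
   $$(1-\alpha)\sqrt{t_n}\,\min(u_b-u_{b-1},\,u_{b+2}-u_{b+1})-1$$
   from the endpoints. By Hoeffding's inequality, $M$ lies in this interval with probability tending to $1$. The index of the first running timer is non-decreasing in the number of draws. Lemma 4.2 thus gives $b-1\le B_{t_n}\le b+2$ with probability tending to $1$. The index $n$ belongs to each of $I_{b-1},\ldots,I_{b+2}$. Applying step 3 to these four stages proves (1). ∎

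**Proof of Corollary 3.1:** *Part 1.* Write $F=F(T)$. We have $\sum_{n<F}g_n\le\sqrt T$ and $\sum_{n<F}L_n\le T$, which settles cases (b) and (d). In case (a), Cauchy-Schwarz gives

$$(F-n_0)^2\le\sqrt T\sum_{n\ge n_0}1/g_n$$

for each fixed $n_0$ and all large $T$. Let $T\to\infty$ and then $n_0\to\infty$. In case (c), $[1,T]$ is covered by $O(\sqrt T)$ consecutive windows $[t,t+\sqrt t\,]$, so $\sum_{n<F}1/L_n=o(\sqrt T)$. Cauchy-Schwarz gives $(F-1)^2=o(T^{3/2})$.

*Part 2.* We may assume $r_TT^\kappa\ge2$. Choose $T_m$ with $T_{m+1}\ge8T_m$ and $r_{T_m}\le2^{-m-2}$. Place $\lceil r_{T_m}T_m^\kappa\rceil$ dates as evenly as possible in $[T_m/2,T_m]$. Within this group the gaps are of order $T_m^{1-\kappa}/r$, where $r=r_{T_m}$. In case (a), the group contributes $O(r^2)$ to $\sum1/g_n$. In case (b), $g_n\asymp1/r$. In case (c), the window sums are $O(r^2)+o(1)$. In case (d), $L_n\asymp1/r$. The gap after group $m$ has $g_n\ge\sqrt{T_m}$. So the calendar is feasible in each case.

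*Part 3.* Here $L_n\asymp n^{p-1}$ and $g_n\asymp n^{p/2-1}$. The largest window sums near $t$ are of order $(1+\sqrt t/L)/L$, where $L=t^{1-1/p}$. Theorem 3.1 now gives the four thresholds.

For almost sure convergence, it suffices to make the failure probabilities in the constructions summable over $n$, since Lemma 4.1 is already an almost sure statement. Let $\epsilon>0$ be small.

- In case (a), take $W_n=n^\epsilon$. Using (6) separately for $m\ge n/2$ and $m<n/2$ gives $A_n\ge cn^\epsilon$, and Hoeffding's inequality applies.
- In case (b), (7) is summable for each $k$. Choose $K_n$ so that $\sum_n\sum_{k\le K_n}e_{k,n}<\infty$.
- In case (d), $d_n$ grows like a positive power of $n$, so (5) is summable.
- In case (c), the window sums decay like a power of $t$, so we may take $u_b=b^{1+\epsilon}$ and $W_b=b^\epsilon$. The failure probabilities in steps 3 and 4 are then $O(\exp(-b^c))$ for some $c>0$. Each $b$ accounts for only polynomially many dates. ∎

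**Proof of Theorem 4.1:** *Part 1.* The first assertion was proved in cases (b) and (d) above. For the second, let each member of a countable norm dense set of densities occur infinitely often among the $q_n$. Since $\theta$ has full support, every non-empty weak\* open $G$ contains a norm neighborhood of one of them. Then $\mu_{t_n}(G)\to1$ in probability along a subsequence, and almost surely along a further subsequence.

*Part 2.* Here $\theta$ is not finite, so the prior $\mu$ was built from stages. It has the form $\sum_aw_a\delta_{f_a}$, where each $f_a$ is bounded and $\theta(f_a=0)>0$. Choose $\gamma_t>0$ with $P(m_\mu(t)\le t\gamma_t)\le2^{-t}$. Then $\gamma_t/m_\mu(t)\to0$ almost surely.

First we enlarge the support. Let $\zeta_i$ be a norm dense sequence of bounded, compactly supported densities. Compact sets have $\theta$-measure less than $1$, so each $\ell_{\zeta_i}(t)$ eventually vanishes. Choose $0<v_i\le2^{-i}$ with

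$$P\big(v_i\sup_t\ell_{\zeta_i}(t)/\gamma_t>2^{-i}\big)\le2^{-i}.$$

Almost surely, $\sum_iv_i\ell_{\zeta_i}(t)\le\gamma_t$ for all large $t$. Adding $\sum_iv_i\delta_{\zeta_i}$ and normalizing therefore has a vanishing effect on the posterior. We may thus assume that the $f_a$ are dense.

Next we claim that for each $f=f_a$ and $\epsilon>0$, there is a strictly positive continuous density $f^+$ with $\|f^+-f\|\le\epsilon$ such that

$$|\ell_{f^+}(t)-\ell_f(t)|\le\gamma_t\tag{8}$$

holds for all $t$ with probability at least $1-\epsilon$, and holds for all large $t$ almost surely.

Choose $T$ with $P(\ell_f(T)>0)\le\epsilon/4$. By Lusin's theorem, there are continuous, compactly supported functions with values in $[0,\sup f]$ that agree with $f$ off sets of arbitrarily small measure. Normalize one to obtain a density $\phi$. If the exceptional set is small enough, then $\|\phi-f\|\le\epsilon/2$, and with probability at least $1-\epsilon/2$,

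$$|\ell_\phi(t)-\ell_f(t)|\le\gamma_t/2\quad\text{for all }t.$$

Indeed, on the event that $\ell_f(T)=0$ and the first $T$ observations miss the exceptional set, the likelihoods differ only by a power of the normalizing constant up to time $T$, and both vanish afterwards.

Take non-decreasing compact sets $K_t$ that eventually contain each compact set, and that grow so slowly that $\sum_t\theta(K_t)^t<\infty$. Let $C=1+\sup\phi$. There is a continuous $\psi:X\to(0,1]$ with $\psi\le\gamma_tC^{-t}$ off $K_t$ for every $t$, because only finitely many of these constraints affect any compact set. Choose $T'$ so that $K_{T'}$ contains the support of $\phi$ and $\sum_{t>T'}\theta(K_t)^t\le\epsilon/2$. Put

$$f^+=\Big(1-\eta\int\psi\,d\theta\Big)\phi+\eta\psi.$$

For small $\eta\in(0,1/2]$, we have $\|f^+-\phi\|\le\epsilon/2$, and $|\ell_{f^+}(t)-\ell_\phi(t)|\le\gamma_t/2$ for every history of length $t\le T'$. If $t>T'$ and one of the first $t$ observations lies outside $K_t$, then $\ell_\phi(t)=0$ and $\ell_{f^+}(t)\le\gamma_t/2$. This happens for all $t>T'$ with probability at least $1-\epsilon/2$, and for all large $t$ almost surely. Since $\ell_f(t)$ eventually vanishes, the claim follows.

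Apply the claim to $f_a$ with $\epsilon=2^{-a}$, and let $\mu^+=\sum_aw_a\delta_{f_a^+}$. The $f_a^+$ are dense, so $\mu^+$ has full support. By Borel-Cantelli, almost surely (8) holds for all $a$ at once when $t$ is large. Hence

$$\sum_aw_a|\ell_{f_a^+}(t)-\ell_{f_a}(t)|\le\gamma_t=o(m_\mu(t)).$$

The posterior weights on the labels $a$ under the two priors therefore merge in total variation. Under $\mu$, each fixed label eventually has weight $0$, and $\|f_a^+-f_a\|\to0$. Consequently,

$$\sup_q\Big|\int\|f-q\|\,d\mu_t^+(f)-\int\|f-q\|\,d\mu_t(f)\Big|\to0\quad\text{almost surely},$$

where the supremum is over all densities $q$. Every instance of (1), in probability or almost surely, thus passes from $\mu$ to $\mu^+$. ∎
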